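# THE EFFICIENCY OF A SMOOTHED MINIMUM DISTANCE ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed minimum distance estimate chooses a density in a class $\mathcal G$ and a smoothing factor together, so that the density and the kernel estimate are as close as possible in $L_1$. Cao and Devroye proved its consistency and left its accuracy open. In each dimension we exhibit one kernel that makes the estimate asymptotically efficient in every regular parametric class. Nothing is tuned, and corrupting a fraction $\varepsilon$ of the data costs only $O(\varepsilon)$. The cause is a pole in the kernel. To first order, a pole of order $1-a$ turns $L_1$ minimization into minimum density power divergence estimation with index $a$, and a barely integrable pole turns it into maximum likelihood. With the customary kernels, the error on the normal class is at least of order $n^{-2/9}$.

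**Keywords and phrases.** Minimum distance estimate, total variation, asymptotic efficiency, singular kernel, stable law, robustness.

**Mathematics Subject Classifications:** Primary 62F12. Secondary 62G07, 62F35.

## 1. Introduction.

Someone who fits a parametric density would like to lose nothing when the model is right, and little when it is slightly wrong. Maximum likelihood does the first. Minimizing the $L_1$ distance to a nonparametric estimate does the second, but seems to forfeit the first: this distance has a corner at the true density, and its local shape is unrelated to the Fisher information. We show that it does both if the kernel is chosen properly.

Let $X_1,\dots,X_n$ be i.i.d. on $\mathbb R^d$ with density $f$, law $\mu$ and empirical measure $\mu_n$. A kernel is an integrable function $K$, possibly signed, with integral one. Put $K_h(x)=h^{-d}K(x/h)$ and $f_{nh}=K_h*\mu_n$, and write $\|\cdot\|$ for the $L_1$ norm. Given a class $\mathcal G$ of densities, a smoothed minimum distance estimate is any measurable pair $(g_n,H)\in\mathcal G\times(0,\infty)$ with

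$$\|f_{nH}-g_n\|\le\inf_{g\in\mathcal G,\,h>0}\|f_{nh}-g\|+\frac1n. \tag{1}$$

The method goes back to Cao, Cuevas and Fraiman (1995). Cao and Devroye (1996) proved its consistency when $K$ is a density adapted to $\mathcal G$. They pointed to experiments in which it rivals maximum likelihood for normal mixtures, and asked how its error behaves with $n$.

The answer depends strongly on $K$. With the usual kernels, $g_n$ can be worse than a kernel estimate that ignores the model (Theorem 4). With one explicit kernel, which depends on neither $n$ nor $\mathcal G$, it is efficient (Theorem 1) and robust (Theorem 3). Theorem 2 shows how the pole of the kernel determines the influence function.

RELATED ESTIMATES. Efficiency is known for the Hellinger distance (Beran, 1977; Tamura and Boos, 1986) and for other smooth disparities (Lindsay, 1994). These criteria agree locally with the Fisher metric. Donoho and Liu (1988) established the robustness of minimum distance functionals, including those based on total variation. For total variation loss, Yatracos (1985), Devroye and Lugosi (2001) and Baraud (2021) construct estimates with general risk bounds, which control the error up to constant factors. We know of no earlier minimum $L_1$ distance estimate that is efficient in general parametric classes, even with a prescribed smoothing factor.

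THE ROLE OF THE POLE. Here is the idea, informally. Minimizing $\|f_{nh}-g\|$ is a least absolute deviation regression, and such a regression weights each $x$ by the density at zero of the noise in $f_{nh}(x)$. For a bounded kernel the noise is nearly normal, with scale proportional to $\sqrt{f(x)}$. If $K$ behaves nearly like $1/x$ at the origin, the noise is nearly Cauchy, with scale proportional to $f(x)$. The weight is then $1/f(x)$, as in the likelihood equation. A logarithmic correction keeps $K$ integrable. A thin tail, added to $K$, stops (1) from oversmoothing.

BORROWED IDEAS. The Cauchy law for sums of poles is classical (see Aizenman and Warzel, 2015). Singular kernels were used in density estimation by Devroye and Krzyżak (1999), and stable laws appear for kernel estimates in high dimension in Biroli and Mézard (2024). The smoothing of the absolute value by noise, and our use of convexity, come from regression theory (Pollard, 1991).

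LIMITATIONS. The results are first-order asymptotics, and we make no claim for moderate $n$. The efficient kernel is signed, and its $f_{nH}$ converges no faster than logarithmically. We do not know whether a nonnegative kernel can be exactly efficient.

## 2. The main results.

We call $\mathcal G$ *regular of order $r$ at $f$* if the following hold.

(i) There are densities $g_t\in\mathcal G$, for $t$ near $0$ in $\mathbb R^k$, and a score $\psi:\mathbb R^d\to\mathbb R^k$ such that $g_0=f$, $\|g_t-f-(t\cdot\psi)f\|=O(|t|^2)$, and $I=\int\psi\psi^Tf$ is nonsingular. For each $\varepsilon>0$, every member of $\mathcal G$ close enough to $f$ in $L_1$ equals some $g_t$ with $|t|<\varepsilon$.

(ii) The density $f$ is positive, bounded and $C^r$, the score is $C^1$, and $\Gamma(X_1)$ has moments of all orders, where

$$\Gamma(x)=1+|x|+\sup_{|y-x|\le1}\Big(|\psi(y)|+|\nabla\psi(y)|+\sum_{j=1}^r\frac{|D^jf(y)|}{f(y)}\Big).$$

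Neither condition involves the kernel. Examples are given in section 7.

Our poles are the following functions, extended by zero:

$$\varphi_0(u)=\frac{1-|u|}{u\,(12+\log(1/|u|))^6}\quad(0<|u|<1),\qquad \varphi_a(u)=u^{a-1}(1-u)\quad(0<u<1),$$

where $0<a<1/2$ in the second formula. Write $x=(x_1,x')$. A *kernel of type* $a\in[0,1/2)$ is a kernel $A+L$, where $A$ is Lipschitz with compact support and

$$L(x)=\varphi(x_1)\,I_{[x'\in[-1/2,1/2]^{d-1}]},\qquad\varphi=\gamma\varphi_a,\quad\gamma>0.$$

A kernel has *order $r$* if its moments of degrees $1,\dots,r-1$ vanish. Every type admits every order: take for $A$ a smooth nonnegative bump times the polynomial that solves the moment equations.

Let $K^\circ$ have type $0$, $\gamma=1$ and order $12d$. Let $\chi$ be smooth, supported in the unit ball and orthogonal to all polynomials of degree below $12d$, with $\|\chi\|=1$. A normalized derivative of a bump will do. Define

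$$F(\beta)=B\beta^{-5}+\tfrac25(1-\beta)^{-5},\qquad0<\beta<1,$$

where $B>0$ is fixed by the equation $F(1/5)=F(2/5)$. With $s_j=\exp(2^j)$, $\alpha_j=31B(d2^j)^{-5}$ and $e_1$ the first unit vector, set

$$K=K^\circ+\sum_{j\ge2}T^j,\qquad T^j(x)=\alpha_j\,\chi_{s_j}(x-s_j^{3/2}e_1). \tag{2}$$

This is an almost everywhere continuous kernel.

**THEOREM 1.** *Let $K$ be given by (2), let $\mathcal G$ be regular of order $12d$ at $f$, and let $(g_n,H)$ satisfy (1). Then $\|f_{nH}-f\|\to0$ in probability. With probability tending to one, $g_n=g_{t_n}$, where*

$$t_n=I^{-1}\frac1n\sum_{i=1}^n\psi(X_i)+o_P(n^{-1/2}).$$

*In particular, $\sqrt n\,t_n$ tends in law to $N(0,I^{-1})$.*

This is the classical expansion of the maximum likelihood estimate. In models that are differentiable in quadratic mean, it characterizes the best regular estimates (van der Vaart, 1998, Lemma 8.14).

In the next result the smoothing factor may be chosen by any rule, within a wide range. Put

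$$\psi_a=\psi f^a,\qquad J=\int\psi\psi^Tf^{1+a},\qquad Z_n=\int\psi_a\,d(\mu_n-\mu).$$

**THEOREM 2.** *Let $K$ have type $a$ and order $r$, and let $\mathcal G$ be regular of order $r$ at $f$. Let $H$ be any data-based smoothing factor such that, for some $\varepsilon>0$, with probability tending to one,*

$$H^r\le n^{-1/2-\varepsilon},\qquad(nH^d)^{1-a}\ge n^{1/2+\varepsilon}. \tag{3}$$

*Let $g_n$ minimize $\|f_{nH}-g\|$ over $\mathcal G$ to within $1/n$. Then, with probability tending to one, $g_n=g_{t_n}$, where $t_n=J^{-1}Z_n+o_P(n^{-1/2})$.*

The range (3) is nonempty for small $\varepsilon$ if $r>d(1-a)/(1-2a)$. For $a=0$ the estimate is efficient. For $a>0$ it has the influence function of the minimum density power divergence estimate of Basu, Harris, Hjort and Jones (1998).

## 3. Proof of Theorem 2.

Write $\ell=\log n$, $\lambda=nh^d$ and $v=\psi f$. By (i), $\int v=0$. The positive constants $c,C$ do not depend on $n,h,x,t$, and $n$ is always large.

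To cover Theorem 1 as well, we let $A$ depend on $n$. Fix $0<\eta\le1/(2r)$, and let $\mathcal H_n$ be an interval of smoothing factors. Assume:

(A) $K=A+L$ has order $r$, and $\sum_{z\in\mathbb Z^d}\sup_{z+[0,1]^d}(|A|+|\nabla A|)\le C$.

(B) For $h\in\mathcal H_n$, we have $\lambda^{1-a}\ge n^{1/2+\eta}$, and $A_h$ and $L_h$ vanish outside the centered ball of radius $n^{-(1/2+\eta)/r}$.

This radius, and hence $h$, is at most $n^{-\eta}$. Set $\zeta=\eta/(10d)$ and

$$R=\{x:\Gamma(x)\le n^\zeta,\ f(x)\ge n^{-1/2-\eta/2}\}.$$

The set $\{\Gamma\le n^\zeta\}$ has volume $O(n^{d\zeta})$. So (ii) gives

$$\int_{R^c}\Gamma^2f=o(n^{-1/2}). \tag{4}$$

Let $Q=\lambda^a$ if $a>0$, and $Q=\ell^6$ if $a=0$. Define

$$Y_t=f_{nh}-f-t\cdot v,\qquad\Phi_h(t)=\int_R(|Y_t|-|Y_0|).$$

**LEMMA 1.** *Assume (i), (ii), (A) and (B). There are numbers $q=q(n,h)\in[cQ,CQ]$ and random variables $\epsilon_n=o_P(1)$ such that, simultaneously for all $h\in\mathcal H_n$ and $|t|\le1$,*

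$$\Big|\frac{\Phi_h(t)}q-\frac12t^TJt+t\cdot Z_n\Big|\le\epsilon_n\Big(|t|^2+\frac1n\Big)+Cq|t|^3.$$

The Lemma is proved in section 4. In Theorem 2, conditions (A) and (B) hold on the range (3) if $\eta$ is small.

For every density $f$, every kernel and every data-based $H$,

$$H\to0\text{ and }nH^d\to\infty\quad\text{imply}\quad\|f_{nH}-f\|\to0, \tag{5}$$

with all limits in probability. For continuous, compactly supported density kernels, see Devroye and Györfi (1985, p. 148). Their linear combinations are dense in $L_1$, and $\|G_h*\mu_n\|\le\|G\|$ for every $G$, so (5) holds in general.

Now $\|g_n-f\|\le2\|f_{nH}-f\|+1/n$. By (i), we may write $g_n=g_{t_n}$ with $t_n=o_P(1)$. By (i) and (4),

$$D(t)\stackrel{\rm def}=\|f_{nH}-g_t\|-\|f_{nH}-f\|=\Phi_H(t)+O(|t|^2+|t|n^{-1/2}).$$

Note that $q\to\infty$, $q=o(\sqrt n)$, $Z_n=O_P(n^{-1/2})$, and $J$ is positive definite. Take $c_0$ small. With probability tending to one, Lemma 1 gives $\Phi_H(t)\ge c|t|$ on the sphere $|t|=c_0/q$. As $\Phi_H$ is convex and vanishes at $0$, the same bound holds outside the sphere. Since $D(t_n)\le1/n$ and $t_n=o_P(1)$, we get $|t_n|<c_0/q$ with probability tending to one.

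Inside the sphere,

$$D(t)/q\ge c|t|^2-|t||Z_n|-o_P(1/n),$$

so $t_n=O_P(n^{-1/2})$. Put $t^*=J^{-1}Z_n$. The inequality $D(t_n)\le D(t^*)+1/n$ and Lemma 1 now yield $(t_n-t^*)^TJ(t_n-t^*)=o_P(1/n)$. □

## 4. Proof of Lemma 1.

Fix $h\in\mathcal H_n$. An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$, uniformly in $h$ and $t$. We condition on the rough positions of the data, compute the conditional mean of $\Phi_h$, and show that the exact positions matter little.

Let $R^+$ be the union of the balls of radius $10n^{-\eta}$ centered in $R$. On each such ball, $f$ varies by a factor $1+O(n^{\zeta-\eta})$, and $\lambda f\ge n^{\eta/2}/2$. By Taylor's formula,

$$|K_h*f-f|\le Cn^{\zeta-1/2-\eta}f\quad\text{on }R. \tag{6}$$

THE NOISE LAWS. Let $\omega(z)=e^{\mathrm iz}-1-\mathrm iz$. For real $z$ and $w$,

$$|\omega(z+w)-\omega(z)|\le|w|(|z|+|w|). \tag{7}$$

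Define

$$\Lambda(s)=-\int_0^\infty\omega(\gamma su^{a-1})\,du\quad(a>0),\qquad\Lambda(s)=s^2+\int\big(1-\cos(s\varphi(u))\big)du\quad(a=0).$$

By (7) in the first case, and because $\varphi$ is odd in the second,

$$\int\omega(s\varphi(u))\,du=-\Lambda(s)+O(s^2). \tag{8}$$

For $0<y\le C$, let $W_y$ have the infinitely divisible law with characteristic function $\exp(-\lambda y\Lambda(\tau/\lambda))$. Put $\sigma(y)=y^{1-a}/Q$.

**LEMMA 2.** *The variable $W_y$ has a density $p_y$ with*

$$p_y\le\frac C{\sigma(y)},\qquad|p_y'|\le\frac C{\sigma(y)^2},\qquad|\partial_yp_y(0)|\le\frac C{y\sigma(y)}.$$

*The number $\nu_0=\mathbf E\operatorname{sign}W_y$ does not depend on $y$. Moreover, $q=2p_1(0)$ lies in $[cQ,CQ]$, and*

$$p_y(0)/p_1(0)=y^{a-1}\big(1+O(\ell^{-3/4})\big)\quad\text{for }|\log y|\le\ell^{1/4}.$$

PROOF. If $a>0$, then $\Lambda(s)=\Lambda(1)s^{1/(1-a)}$ for $s>0$. Hence $W_y/\sigma(y)$ has a fixed stable law with index in $(1,2)$. Its density is smooth and positive with bounded derivative, and all claims follow.

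If $a=0$, then $W_y$ is symmetric. With $m=\log(1/s)$, we claim that

$$\Lambda(s)=\pi\gamma sm^{-6}\big(1+O(m^{-3/4})\big)\quad(s\downarrow0). \tag{9}$$

Compare $s\varphi(u)$ with $z=\gamma s/(um^6)$, for which $\int(1-\cos z)\,du=\pi\gamma sm^{-6}$. The ranges $|u|<sm^{-7}$ and $|u|>sm^7$ contribute $O(sm^{-7})$ to both integrals. In between, $s\varphi(u)=z(1+O(\theta))$ with $\theta=(\log m)/m$. There the integrands differ by at most $C\min(1,\theta|z|,\theta z^2)$, whose integral is $O(sm^{-6}\theta\log(1/\theta))$. This proves (9).

It follows that $\Lambda(s)\ge cs/\log^6(e+1/s)$ for all $s>0$. As $\lambda\le n$, we obtain

$$\operatorname{Re}\lambda y\Lambda(\tau/\lambda)\ge c\sigma(y)|\tau|-C\quad\text{for all }\tau. \tag{10}$$

This also holds for $a>0$. The three bounds follow by Fourier inversion.

Finally, $p_y(0)=\pi^{-1}\int_0^\infty e^{-\lambda y\Lambda(\tau/\lambda)}d\tau$. When $|\log y|\le\ell^{1/4}$, the range $|\log\tau|>2\ell^{1/4}$ is negligible by (10). On the rest, (9) applies with $m=(1+O(\ell^{-3/4}))\log\lambda$. Thus

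$$p_y(0)=\frac{(\log\lambda)^6}{\pi^2\gamma y}\big(1+O(\ell^{-3/4})\big).\qquad\square$$

CONDITIONING. Partition $\mathbb R^d$ into a grid of cubic cells of side $hn^{-\zeta}$. Let $\mathcal F$ record the cell of each $X_i$. Given $\mathcal F$, the observations are independent, and the average of their densities is

$$\hat f=f\,\mu_n(\Delta)/\mu(\Delta)\quad\text{on the cell }\Delta.$$

By Bernstein's inequality, with overwhelming probability,

$$|\hat f-f|\le n^{d\zeta}\sqrt{f/\lambda}\quad\text{on all cells contained in }R^+. \tag{11}$$

The right side is $o(f)$. Let $\tilde f(x)$ and $\bar f(x)$ be the averages of $\hat f$ and $f$ over $\{x_1\}\times(x'+[-h/2,h/2]^{d-1})$. For $d=1$ they are just $\hat f(x)$ and $f(x)$. Let $h\delta(x)$ be the distance from $x_1$ to the nearest grid point on the first axis.

**LEMMA 3.** *Assume (11), and let $x\in R$ and $\sigma=\sigma(f(x))$. The Kolmogorov–Smirnov distance between the conditional law of $f_{nh}(x)-K_h*\hat f(x)$ given $\mathcal F$ and the law of $W_{\tilde f(x)}$ is at most $C\kappa$, where*

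$$\kappa=\frac{n^{d\zeta}f(x)}{\lambda\sigma^2\delta(x)}.$$

PROOF. Let $\xi_i=K_h(x-X_i)/n$ have conditional characteristic function $\phi_i$. Take $|\tau|\le T=c_1/(\kappa\sigma)$ with $c_1$ small, and put $s=\tau/\lambda$. Since $\sigma\le f(x)$ and $\delta\le1$, we have $|s|\le c_1n^{-d\zeta}$. Also,

$$\mathbf E\{|\xi_i|\mid\mathcal F\}\le Cn^{d\zeta}/\lambda,\qquad\sum_i\mathbf E\{|\xi_i|\mid\mathcal F\}\le Cf(x).$$

Hence $|\phi_i-1|\le1/2$, and

$$\sum_i\log\phi_i(\tau)=\mathrm i\tau K_h*\hat f(x)+\lambda\int\omega(sK(u))\hat f(x-hu)\,du+O(n^{d\zeta}\lambda f(x)s^2).$$

By (7) and (A), replacing $K$ by $L$ in the integral term costs $O(\lambda f(x)s^2)$. That term becomes

$$\lambda\int_{-1}^1\omega(s\varphi(u))\,\tilde f(x-hue_1)\,du.$$

Here $|\tilde f(x-hue_1)-\tilde f(x)|\le Cf(x)|u|/\delta$. Indeed, no cell boundary is crossed when $|u|<\delta$, and otherwise the bound is trivial. Since $\int|u|\varphi^2(u)\,du<\infty$, we may replace $\tilde f(x-hue_1)$ by $\tilde f(x)$ at cost $O(\lambda f(x)s^2/\delta)$.

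By (8), the centered characteristic function is therefore

$$\exp\big(-\lambda\tilde f(x)\Lambda(\tau/\lambda)+O(\kappa\sigma^2\tau^2)\big).$$

By (10) and the choice of $c_1$, it is within $C\kappa\sigma^2\tau^2e^{-c\sigma|\tau|}$ of that of $W_{\tilde f(x)}$. Esseen's inequality (Feller, 1971, XVI.3) bounds the distance by

$$C\int_{-T}^T\kappa\sigma^2|\tau|e^{-c\sigma|\tau|}d\tau+\frac{C\sup p_{\tilde f(x)}}T\le C\kappa.\qquad\square$$

Let $S(t)=\int_Rv\operatorname{sign}Y_t$. Then

$$\Phi_h(t)=-\int_0^1t\cdot S(ut)\,du. \tag{12}$$

Put $Z_n'=\int_R\psi_a\,d(\mu_n-\mu)$. It does not depend on $h$, and $Z_n'-Z_n=o_P(n^{-1/2})$ by (4).

**LEMMA 4.** *With overwhelming probability, for all $|t|\le1$,*

$$\big|q^{-1}\mathbf E\{S(t)\mid\mathcal F\}-Z_n'+Jt\big|\le C\ell^{-1/8}(n^{-1/2}+|t|)+CQ|t|^2.$$

PROOF. Assume (11), and put $U=K_h*\hat f-f$. By (6) and (11),

$$|U|+|\tilde f-\bar f|\le Cn^{d\zeta}\sqrt{f/\lambda}\quad\text{on }R.$$

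By Lemma 2 and $\sigma\le f$, for every real $z$,

$$\mathbf E\operatorname{sign}(W_{\tilde f}+z)=\nu_0+2p_{\bar f}(0)z+O\big((z^2+|\tilde f-\bar f|^2)/\sigma^2\big).$$

Take $z=U-t\cdot v$ and apply Lemma 3. On $R$,

$$\mathbf E\{\operatorname{sign}Y_t\mid\mathcal F\}=\nu_0+2p_{\bar f}(0)(U-t\cdot v)+O\Big(\min(1,\kappa)+\frac{n^{2d\zeta}f}{\lambda\sigma^2}+\frac{|t|^2|v|^2}{\sigma^2}\Big).$$

Multiply by $v$ and integrate over $R$. The term $\nu_0$ contributes $o(n^{-1/2})$, by (4) and $\int v=0$. The last error term contributes $O(Q^2|t|^2)$.

For the other two error terms, note that $|v|f/\sigma^2\le Cn^\zeta Q^2$ on $R$, and that $\{x\in R:\delta(x)\le z\}$ has volume at most $Czn^{(d+1)\zeta}$. Bound $\min(1,\kappa)$ by $1$ where $\delta\le1/n$, and by $\kappa$ elsewhere. The two terms then contribute at most

$$Cn^{5d\zeta}Q^2/\lambda\le CQ\ell^6n^{-1/2-\eta/2}.$$

What remains is $q\int w\,(U-t\cdot v)$, where $w=I_R\,v\,p_{\bar f}(0)/p_1(0)$. Lemma 2 gives $|w|\le C|\psi|$. By (ii), the $\mu$-measure of $\{\log f<-\ell^{1/4}/2\}$ decreases faster than every power of $\ell$. So Lemma 2 and (4) give

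$$\int|w-\psi_a|^2f=O(\ell^{-3/2}). \tag{13}$$

In particular, $\int wv^T=J+O(\ell^{-3/4})$.

For a function $G$, let $\mathcal TG$ be the $\mu$-average, over each cell, of $y\mapsto\int K_h(x-y)G(x)\,dx$. By (6),

$$\int wU=\int\mathcal Tw\,d(\mu_n-\mu)+O(n^{\zeta-1/2-\eta}).$$

The operator $\mathcal T$ preserves constants and uses only values within distance $2n^{-\eta}$. Hence $|\mathcal T\psi_a-\psi_a|\le Cn^{2\zeta-\eta}$ on $R$. Since $f$ is nearly constant over such distances, Cauchy–Schwarz gives $\int_R|\mathcal TG|^2f\le C\int|G|^2f$. Also, $|\mathcal Tw|\le Cn^\zeta$ everywhere.

Together with (4) and (13), these facts show that $\mathcal Tw-I_R\psi_a$ is bounded by $Cn^\zeta$ and has second moment $O(\ell^{-3/2})$. By Bernstein's inequality, its integral against $\mu_n-\mu$ exceeds $\ell^{-1/8}n^{-1/2}$ in norm with probability at most $C\exp(-c\ell^{5/4})$. □

THE EXACT POSITIONS. The next Lemma rests on the fact that $Y_t$ decreases steeply between consecutive poles.

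**LEMMA 5.** *For each $t$ with $|t|\le1$, with overwhelming probability,*

$$|\Phi_h(t)-\mathbf E\{\Phi_h(t)\mid\mathcal F\}|\le Q|t|\,\ell^{-1/4}n^{-1/2}.$$

PROOF. Let $\mathcal E$ be the event that $|\mu_n(\Pi)-\mu(\Pi)|\le\mu(\Pi)/2$ for all axis-parallel boxes $\Pi$ with $n\mu(\Pi)\ge\ell^2/2$. The Vapnik–Chervonenkis inequalities for relative deviations (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give $\mathbf P\{\mathcal E^c\}\le e^{-c\ell^2}$. We claim that on $\mathcal E$, moving $X_i$ anywhere within its cell changes $S(t)$, for every $|t|\le1$, by at most

$$C\min(\Gamma(X_i),n^\zeta)\,\frac Q{n\ell}. \tag{14}$$

Let $G$ be the resulting change in $f_{nh}$. We may assume that $G$ does not vanish identically on $R$, so that everything below takes place in one of the balls forming $R^+$. Put $f_0=f(X_i)$, $\sigma=\sigma(f_0)$ and $\rho=\ell^2/(\lambda f_0)$. Then $c/n\le\rho\le n^{-\zeta}$.

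On a line parallel to $e_1$, the poles of $Y_t$ come from the observations with $|X_j'-x'|_\infty\le h/2$. On $\mathcal E$, every segment of length $\rho h$ contains between $1$ and $2\ell^2$ poles.

The function $\varphi$ is locally Lipschitz and nonincreasing on each open half-line, and $-\varphi'(u)\ge\varphi(u)/(2u)$ on $(0,1)$. Keeping only the nearest pole on the left, we find that between poles

$$h\,\partial_1(L_h*\mu_n)\le-\frac{\varphi(\rho)}{2\lambda\rho}\le-\frac{c\sigma}{\ell^2\rho},$$

because $\rho\varphi(\rho)\ge c\sigma/f_0$. The other terms of $h\,\partial_1Y_t$ are $O(f_0)$, by (ii), (A), and $\mathcal E$ applied to cubes of side $h$. They are negligible, since

$$\frac\sigma{\ell^2\rho f_0}\ge\frac{\sqrt{\lambda f_0}}{\ell^{10}}\to\infty.$$

Consequently, $\{|Y_t|\le z\}$ occupies a fraction at most $C\ell^4z/\sigma$ of each segment of length $\rho h$.

Cut the lines into such segments. Discard those within distance $\rho h$ of a pole of $G$. Their total volume is $O(\rho h^d)$. On each remaining segment, let $G^*$ be the supremum of $|G|$. With $b=n^{-\zeta}$, we have

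$$n\int G^*\le C\Big(b+\int_{|u|\le5b}|\varphi|\Big)\le C\ell^{-5}. \tag{15}$$

To verify this, center at $X_i$ and measure lengths in units of $h$. Then $\lambda G(u)=K(u-z)-K(u)$ with $|z|_\infty\le b$. The part $A$ contributes $O(b)$, by (A). On a retained segment, $\sup|\varphi|\le|\varphi(u_1/2)|$ for each $u_1$ in the segment, and likewise for the shifted pole. So the lines that meet the support of only one copy of $L$ contribute $O(b)$. On the lines that meet both, the range $|u_1|\le3b$ contributes at most $C\int_{|u|\le5b}|\varphi|$. By monotonicity, the rest contributes at most

$$2\int_{3b}^\infty\big(\varphi(u-2b)-\varphi(u+2b)\big)du=2\int_b^{5b}\varphi.$$

This proves (15).

The sign of $Y_t$ can change only where $G\ne0$ and $|Y_t|\le|G|$. That set has volume at most $C(\rho h^d+1/(n\ell\sigma))$. On its intersection with $R$, we have $|v|\le Cf_0\min(\Gamma(X_i),n^\zeta)$. Since $f_0\rho h^d=\ell^2/n$ and $f_0/\sigma\le CQ$, claim (14) follows.

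We now use Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005). If $Z$ is a function of independent variables, and $V$ is the sum over $i$ of the largest squared change in $Z$ caused by altering the $i$-th variable, then

$$\mathbf E|Z-\mathbf EZ|^m\le(Cm)^{m/2}\,\mathbf EV^{m/2},\qquad m\ge2.$$

Apply this to $Z=\Phi_h(t)/|t|$ given $\mathcal F$, and take expectations. We always have $V\le Cn$. By (12), (14) and Bernstein's inequality for $\sum_i\min(\Gamma(X_i),n^\zeta)^2$, we have $V\le CQ^2/(n\ell^2)$ outside an event of probability $e^{-c\ell^2}$. For $m=c_2\ell$ with $c_2$ small, this gives

$$\big(\mathbf E|Z-\mathbf E\{Z\mid\mathcal F\}|^m\big)^{1/m}\le CQ/\sqrt{n\ell}.$$

By Markov's inequality, the bound in the Lemma fails with probability at most $(C\ell^{-1/4})^{c_2\ell}$. □

Lemmas 4 and 5 and (12) give the expansion of Lemma 1, with $Z_n'$ for $Z_n$ and $\epsilon_n=C\ell^{-1/8}$, at each fixed $(h,t)$ with overwhelming probability. It therefore holds simultaneously on a grid of mesh $n^{-4}$ in $(\log h,t)$.

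The function $\Phi_h(t)$ is $C$-Lipschitz in $t$. It is $Cn$-Lipschitz in $\log h$, because $h\mapsto K_h\in L_1$ is. Here we use (A), the fact that $A$ is supported in the ball of radius $n$, and $\int|u\varphi'(u)|\,du<\infty$. Off the grid, take the value of $q$ at the nearest grid point. Replacing $Z_n'$ by $Z_n$ adds $o_P(1)$ to $\epsilon_n$. This proves Lemma 1. □

## 5. Proof of Theorem 1.

We must locate $H$. Let $K^j=K^\circ+\sum_{2\le i\le j}T^i$ and

$$N(\rho)=\int_{|u|<\rho}|\varphi_0|\sim\tfrac25\log^{-5}(1/\rho)\quad(\rho\downarrow0).$$

**LEMMA 6.** *Let $0<\rho\le1$.*

*(a) If $h\le1$, then $\mathbf E\|K_h^\circ*\mu_n-f\|\le N(\rho)+Ch+C(\lambda\rho)^{-1/2}$.*

*(b) If $hs_i\le1$, then $\mathbf E\|T^i_h*\mu_n\|\le C\alpha_i(hs_i+\lambda^{-1/2})$.*

*(c) If $G=K$ or $G=K^j$, then $\mathbf E\|G_h*\mu_n\|\ge1+N(\rho)-C(1+\lambda)\rho$.*

*(d) If $j$ is large, $\theta\le1$, and $\nu$ is a probability measure on the centered ball of radius $\theta hs_{j+1}$, then*

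$$\|K_h*\nu\|\ge\|K^j_h*\nu\|+(1-C\theta)\sum_{i>j}\alpha_i.$$

PROOF. If $G$ is supported in a fixed ball and $h\le1$, then

$$\Big\|G_h*f-f\int G\Big\|\le Ch\|G\|,\qquad\mathbf E\|G_h*(\mu_n-\mu)\|\le C\Big(\frac1\lambda\int G^2\Big)^{1/2}. \tag{16}$$

The first bound uses $\nabla f\in L_1$. The second follows from the pointwise variance and Cauchy–Schwarz with weight $(1+|x|)^{d+1}$. For (a), remove from $K^\circ$ the function $LI_{[|x_1|<\rho]}$, which has norm $N(\rho)$ and integral zero. The remainder has $\int G^2\le C/\rho$. For (b), apply (16) to $\chi$ with smoothing factor $hs_i$.

For (c), put $\xi_i=G_h(x-X_i)/n$. Let $E_i$ be the event that $(x-X_i)/h\in(-\rho,0)\times[-1/2,1/2]^{d-1}$. Its probability is at most $C\rho h^d$. Negative parts satisfy

$$\Big(\sum_i\xi_i\Big)^-\ge\sum_iI_{E_i}\Big(\xi_i^--\sum_{m\ne i}|\xi_m|\Big),$$

since the right side is nonpositive unless exactly one $E_i$ occurs. Take expectations and integrate in $x$. The right side gives at least $N(\rho)/2-C\rho-C\lambda\rho$. Now use $\|G_h*\mu_n\|=1+2\int(G_h*\mu_n)^-$.

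For (d), the function $K^j_h*\nu$ is supported in $\{|x|\le2hs_{j+1}\}$. For $i>j$, the function $T^i_h*\nu$ is supported in $\{hs_i^{3/2}/2\le|x|\le2hs_i^{3/2}\}$. These sets are disjoint, and $\|T^i_h*\nu-T^i_h\|\le C\theta\alpha_i$. □

Write $h=n^{-\beta/d}$ and $s_j=n^{\beta_j/d}$. Then $\beta_{j+1}=2\beta_j$ and $\sum_{i>j}\alpha_i=B(\beta_j\ell)^{-5}$.

**LEMMA 7.** *With probability tending to one, there is a $j$ with $\beta_j\in[0.199,0.401]$ such that the exponent $\beta$ of $H$ satisfies $|\beta-\beta_j|\le0.001$.*

PROOF. Let $F^*=\min\{F(\beta_j):\beta_j<1\}$. Some $\beta_j$ lies in $[1/5,2/5]$. As $F$ is strictly convex and takes equal values at the ends of this interval, the minimum is attained in the interval, and $F^*\le F(1/5)$.

For a minimizing $j$, take $h=s_j^{-1}\ell^{-6}$. Use Lemma 6(a) with $\rho=\ell^{12}/\lambda$, Lemma 6(b) for $i\le j$, and $\|T^i\|=\alpha_i$ for $i>j$. They give $\mathbf E\|f_{nh}-f\|\le(F^*+o(1))\ell^{-5}$. By McDiarmid's (1989) inequality, for all integrable $G$ and $g$,

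$$\mathbf P\big\{\big|\,\|G_h*\mu_n-g\|-\mathbf E\|G_h*\mu_n-g\|\,\big|>z\big\}\le2e^{-nz^2/(2\|G\|^2)}. \tag{17}$$

Since $f\in\mathcal G$ and $g_n$ is a density, we conclude that

$$\|f_{nH}\|-1\le\|f_{nH}-g_n\|\le(F^*+o_P(1))\ell^{-5}. \tag{18}$$

We now bound $\|f_{nh}\|$ from below for all $h$ at once. Fix a small $\epsilon>0$. With probability tending to one,

$$\max_i|X_i|\le n^{\epsilon/(2d)},\qquad\min_{i\ne m}|X_i-X_m|\ge n^{-5/(2d)}.$$

If $\beta>3$, all but $o(1)$ of the mass of each $|K_h(\cdot-X_i)|$ lies in its own ball, and these balls are disjoint. So, uniformly in such $h$,

$$\|f_{nh}\|\ge\|K\|-o(1). \tag{19}$$

As $\|K\|>1$, these $h$ are excluded by (18).

If $\beta\le3$, let $j$ be the largest index with $\beta_j\le\max(\beta,0)+\epsilon$. Then $hs_{j+1}\ge n^{\epsilon/d}$, and Lemma 6(d) gives

$$\|f_{nh}\|\ge\|K^j_h*\mu_n\|+(1-o(1))B(\beta_j\ell)^{-5}.$$

The first term is at least one. For small $\epsilon$, this excludes $\beta<0$, where $\beta_j\le\epsilon$.

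For $0\le\beta\le3$, apply Lemma 6(c) with $\rho=\ell^{-6}/\max(\lambda,n^\epsilon)$. Only boundedly many $j$ occur, and $K^j_h$ is Lipschitz in $\log h$ with a constant polynomial in $n$. By (17) and a grid, $\|K^j_h*\mu_n\|$ is therefore within $o_P(\ell^{-5})$ of its mean, uniformly in $h$. Comparing with (18), we find that with probability tending to one, the pair $(\beta,j)$ belonging to $H$ satisfies

$$B\beta_j^{-5}+\tfrac25\max(1-\beta,\epsilon)^{-5}\le F^*+\epsilon,\qquad\beta_j\le\beta+\epsilon.$$

For small $\epsilon$, this keeps $\beta$ and $\beta_j$ away from one by a margin independent of $\epsilon$. The first inequality then reads

$$F(\beta_j)+\tfrac25\big((1-\beta)^{-5}-(1-\beta_j)^{-5}\big)\le F^*+\epsilon.$$

Since $F(\beta_j)\ge F^*$, it yields $\beta\le\beta_j+\epsilon$. It also yields $F(\beta_j)\le F(1/5)+C\epsilon$, so $\beta_j$ is within $O(\epsilon)$ of $[1/5,2/5]$. Choose $\epsilon$ small enough. □

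Lemma 7 and (5) give $\|f_{nH}-f\|\to0$ in probability.

At most two indices $j$ qualify in Lemma 7. For each, let $\mathcal H_n=\{h:|\beta-\beta_j|\le0.001\}$. The kernel $K^{j-1}$ has type $0$ and satisfies (A) with $r=12d$. For $h\in\mathcal H_n$ we have $\lambda\ge n^{0.598}$, and the support of $K_h^{j-1}$ has radius at most

$$2hs_{j-1}^{3/2}=2hs_j^{3/4}\le n^{-0.048/d}.$$

So (B) holds with $\eta=1/(24d)$.

Moreover, $hs_j^{3/2}\ge n^{0.098/d}$, while $\max_i|X_i|\le n^\zeta$ with probability tending to one. Hence all $T^i_h*\mu_n$ with $i\ge j$ vanish on $R$. Thus $\Phi_h$ is the same for $K$ as for $K^{j-1}$, and the expansion of Lemma 1 holds at $h=H$.

The argument after (5) used only this expansion, the consistency of $f_{nH}$, and the near-minimality of $g_n$ for the given $H$. It proves Theorem 1, since $J=I$ when $a=0$. □

## 6. When the model is wrong.

**THEOREM 3.** *(a) For the estimate of Theorem 2, with $f$ and $\mathcal G$ arbitrary,*

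$$\|g_n-f\|\to\inf_{g\in\mathcal G}\|g-f\|\quad\text{in probability.}$$

*(b) In the setting of Theorem 1, suppose that at most $\varepsilon n$ observations are replaced by arbitrary points, which may depend on the sample, before (1) is applied. Then $\|g_n-f\|\le C\varepsilon+o_P(1)$, where $C$ depends only on $f$ and $K$.*

PROOF. Part (a) follows from (5) and the bound $\|g_n-f\|\le\inf_g\|g-f\|+2\|f_{nH}-f\|+1/n$.

For (b), let $f_{nh}$ be the kernel estimate for the clean sample. The replacement moves it by at most $2\varepsilon\|K\|$ for every $h$. Hence

$$\|f_{nH}\|-1\le\|f_{nH}-g_n\|\le4\varepsilon\|K\|+o_P(1).$$

It therefore suffices to show that, uniformly in $h>0$,

$$\|f_{nh}-f\|\le C(\|f_{nh}\|-1)+o_P(1).$$

For $h<n^{-3/d}$ this follows from (19). For the other $h$, both norms are uniformly within $o_P(1)$ of their means. To see this, approximate $K$ in $L_1$ by a smooth compactly supported $G$. Use (17) and a grid for $h\le n$, and the bound $\|G_h*\mu_n-G_h\|\le C\sum_i|X_i|/(nh)$ for $h>n$.

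It remains to compare the means. Put $M=\log^{-5}(2+1/h)+\log^{-5}(2+\lambda)$. Then $\mathbf E\|f_{nh}-f\|\le CM$. This is trivial if $h>1$ or $\lambda<2$. Otherwise, use Lemma 6(a) with $\rho=\lambda^{-1/2}$, Lemma 6(b) when $s_i\le h^{-1/2}$, and $\|T^i\|=\alpha_i$ for the other $i$.

Conversely, Lemma 6(c) with $\rho=c(2+\lambda)^{-2}$ and $c$ small shows that $\mathbf E\|f_{nh}\|-1$ is at least a constant times $\log^{-5}(2+\lambda)$. Next, fix a large $i_0$, and let $i\ge i_0$ be the least index with $s_i\ge h^{-2}$. Conditioning $\mu$ on the ball of radius $s_i^{1/4}$ changes it by $O(s_i^{-1/4})$ in variation, which is small compared with $\alpha_i$. Jensen's inequality and Lemma 6(d), with $j=i-1$, give

$$\mathbf E\|f_{nh}\|-1\ge\|K_h*f\|-1\ge\alpha_i/4\ge c\log^{-5}(2+1/h).$$

So $\mathbf E\|f_{nh}\|-1\ge cM$. □

## 7. Examples.

NORMAL MIXTURES. Let $\mathcal G$ consist of all mixtures of at most $m$ normal densities on $\mathbb R^d$, with no constraint on the means or covariances. Let $f$ have $m$ distinct components with positive weights. Then $\mathcal G$ is regular of every order at $f$.

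Indeed, $\Gamma$ grows polynomially, and the expansion in (i) is Taylor's formula. The matrix $I$ is nonsingular because distinct normal densities are linearly independent over the polynomials. Suppose finally that a sequence in $\mathcal G$ tends to $f$ in $L_1$, and pass to a subsequence along which the weights converge. Components with positive limiting weight are tight and uniformly integrable, so their parameters stay in a compact set. By identifiability (Yakowitz and Spragins, 1968), every limit point is the parameter of $f$, up to labelling.

Thus the global minimizer in (1) is efficient, although for $m\ge2$ the likelihood is unbounded. This is the example that prompted the comparison with maximum likelihood.

A SIMPLE EFFICIENT KERNEL. For $d=1$, take $h=n^{-1/3}$ and

$$K(x)=(1-|x+b|)_++\varphi_0(x),\qquad b=\int u\varphi_0(u)\,du.$$

By Theorem 2, the $L_1$ projection of $f_{nh}$ is efficient in every class that is regular of order $2$. By Theorem 3(a), it is asymptotically a best approximation of $f$ in any class.

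NONNEGATIVE KERNELS. For $d=1$ and $0<a<1/4$, let $K$ be the equal mixture of the beta $(a,2)$ density and a symmetric triangular density centered at $-a/(a+2)$. This density has type $a$ and order $2$, and Theorem 2 applies with $h=n^{-1/3}$. The limiting covariance tends to $I^{-1}$ as $a\downarrow0$.

## 8. $\mathcal G$ is the normal class and $K$ is an ordinary kernel.

**THEOREM 4.** *Let $d=1$, let $\mathcal G$ be the class of normal densities, and let $f\in\mathcal G$. Let $K$ be a symmetric density of bounded variation and compact support. Then for some $c>0$, the estimate (1) satisfies*

$$\mathbf P\{\|g_n-f\|\ge cn^{-2/9}\}\to1.$$

For comparison, the kernel estimate with the same $K$ and $h=n^{-1/5}$ has error $O_P(n^{-2/5})$.

PROOF. By (17) and a grid, with probability tending to one, $\|f_{nh}-g\|$ is within $\ell/\sqrt n$ of its mean for all $h\in[n^{-3},1]$ and all normal $g$ with $\|g-f\|\le1$.

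By Taylor's formula, $K_h*f$ is within $O(h^4)$ of the normal density with the same mean and variance. Taking $h=n^{-1/9}$ and using the second bound in (16), we get $\|f_{nH}-g_n\|\le Cn^{-4/9}$.

We may assume $\|g_n-f\|\le n^{-2/9}$, so that $\|f_{nH}-f\|=o(1)$. This excludes $H<n^{-3}$, for which the support of $f_{nH}$ has measure $O(n^{-2})$. With probability tending to one, it also excludes $H\ge h_0$, for any fixed $h_0>0$. Indeed, Lemma 1 of Cao and Devroye (1996) states that $\sup_{h\ge h_0}\|f_{nh}-K_h*f\|\to0$ almost surely, and comparison of the characteristic functions at $1$ gives

$$\|K_h*f-f\|\ge c\min(1,h^2). \tag{20}$$

For $h\le h_0$ with $h_0$ small, and $x\in[0,1]$, the variable $Z=f_{nh}(x)-K_h*f(x)$ has $\mathbf EZ^2\ge c/\lambda$ and $\mathbf EZ^4\le C(\lambda^{-2}+\lambda^{-3})$. Hölder's inequality gives $\mathbf E|Z|\ge c/(1+\sqrt\lambda)$. By Jensen's inequality and the triangle inequality, for every $g$,

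$$\mathbf E\|f_{nh}-g\|\ge\max\Big(\|K_h*f-g\|,\ \tfrac12\mathbf E\|f_{nh}-K_h*f\|\Big).$$

The uniform bound in the first paragraph now yields $H\ge cn^{-1/9}$ and $\|K_H*f-g_n\|\le Cn^{-4/9}$. By (20), $\|g_n-f\|\ge cn^{-2/9}-Cn^{-4/9}$. □

## 9. References.

M. Aizenman and S. Warzel, "On the ubiquity of the Cauchy distribution in spectral problems," *Probability Theory and Related Fields*, vol. 163, pp. 61–87, 2015.

Y. Baraud, "Tests and estimation strategies associated to some loss functions," *Probability Theory and Related Fields*, vol. 180, pp. 799–846, 2021.

A. Basu, I.R. Harris, N.L. Hjort and M.C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, pp. 549–559, 1998.

R. Beran, "Minimum Hellinger distance estimates for parametric models," *Annals of Statistics*, vol. 5, pp. 445–463, 1977.

G. Biroli and M. Mézard, "Kernel density estimators in large dimensions," arXiv:2408.05807, 2024.

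S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, pp. 323–375, 2005.

S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, "Moment inequalities for functions of independent random variables," *Annals of Probability*, vol. 33, pp. 514–560, 2005.

R. Cao, A. Cuevas and R. Fraiman, "Minimum distance density-based estimation," *Computational Statistics and Data Analysis*, vol. 20, pp. 611–631, 1995.

R. Cao and L. Devroye, "The consistency of a smoothed minimum distance estimate," *Scandinavian Journal of Statistics*, vol. 23, pp. 405–418, 1996.

L. Devroye and L. Györfi, "Nonparametric Density Estimation: The L1 View," John Wiley, New York, 1985.

L. Devroye and A. Krzyżak, "On the Hilbert kernel density estimate," *Statistics and Probability Letters*, vol. 44, pp. 299–308, 1999.

L. Devroye and G. Lugosi, "Combinatorial Methods in Density Estimation," Springer-Verlag, New York, 2001.

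D.L. Donoho and R.C. Liu, "The 'automatic' robustness of minimum distance functionals," *Annals of Statistics*, vol. 16, pp. 552–586, 1988.

W. Feller, "An Introduction to Probability Theory and Its Applications," vol. II, 2nd ed., John Wiley, New York, 1971.

B.G. Lindsay, "Efficiency versus robustness: the case for minimum Hellinger distance and related methods," *Annals of Statistics*, vol. 22, pp. 1081–1114, 1994.

C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

D. Pollard, "Asymptotics for least absolute deviation regression estimators," *Econometric Theory*, vol. 7, pp. 186–199, 1991.

R.N. Tamura and D.D. Boos, "Minimum Hellinger distance estimation for multivariate location and covariance," *Journal of the American Statistical Association*, vol. 81, pp. 223–229, 1986.

A.W. van der Vaart, "Asymptotic Statistics," Cambridge University Press, 1998.

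S.J. Yakowitz and J.D. Spragins, "On the identifiability of finite mixtures," *Annals of Mathematical Statistics*, vol. 39, pp. 209–214, 1968.

Y.G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
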